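\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\osc{osc}
\DeclareMathOperator\Bin{Bin}
\DeclareMathOperator\Ber{Ber}
\DeclareMathOperator\HitT{HitT}
\newcommand{\calF}{{\mathcal F}}

\title{\textbf{Optimal Hitting Time Hoeffding Inequalities for Finite State
Markov Chains, with an Application to Markovian Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how large the tails of $\sum_{k=1}^n f(X_k)$ can be when $f$ is bounded and
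$\{X_k\}$ is an irreducible finite Markov chain with maximum hitting time $H$. The
chain may be periodic and irreversible, and may start anywhere. For two-valued $f$,
every tail probability is at most $e$ times that of a two-state chain with the same
mean and the same $H$, and the constant $e$ is best possible. For general $f$, a
comparison holds with constant $e^2$ and a shift of the threshold by one summand. We
also replace the factor $H^2$ in Moulos's Hoeffding inequality by $2H-1$ for every
$n$, and, when $H \ge 2$, by the optimal $H-1$ as $n \to \infty$ or under
stationarity. The tail comparison extends to controlled chains. As an application, we
obtain a regret bound for Markovian bandits that is linear in $H$.
\end{abstract}

\section{Introduction}

Consider a Markov chain $\{X_k\}_{k \ge 1}$ with an irreducible transition matrix $P$
on a finite set $S$, where $|S| \ge 2$. Write $\Pr_q$ for its law when $X_1 \sim q$,
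and $\pi$ for its stationary distribution. Given $f : S \to [a,b]$, put
\[
S_n = \sum_{k=1}^n f(X_k), \qquad \mu = \E_\pi [f(X_1)].
\]
The ergodic theorem gives $S_n/n \to \mu$, and the central limit theorem describes the
fluctuations in the limit. Confidence intervals and learning algorithms need bounds at
a fixed $n$, like those of Hoeffding~\cite{Hoeffding} for independent summands. With
no assumption beyond irreducibility, Moulos~\cite{Moulos} proved that
\begin{equation}\label{eqn:subgaussian}
\Pr_q \left( |S_n - \E_q S_n| \ge t \right) \le 2 \exp\left\{-\frac{t^2}{2\nu^2}\right\}
\end{equation}
holds with $\nu^2 = \frac14 n (b-a)^2 H^2$, where $H$ is the maximum hitting time.

In this paper we identify the worst case under the same assumptions. Suppose that $f$
is the indicator of a nonempty proper subset of $S$. Let $B_n$ be the number of visits
to $1$ in $n$ steps of the chain on $\{0,1\}$ that has stationary mean $\mu$, has
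maximum hitting time $H$, and starts at $1$. Our main result, Theorem~\ref{thm:main},
gives
\[
\Pr_q (S_n \ge k) \le e \, \Pr (B_n \ge k)
\qquad \text{for all $q$, all $n$ and all integers $k$}.
\]
The two-state chain is one of the chains being bounded, so this determines the largest
possible tail probability within a factor $e$. That factor cannot be lowered. The
theorem also covers the running maximum and arbitrary bounded $f$, through a parameter
obtained from Poisson's equation, and Corollary~\ref{cor:general} gives the worst case
over all bounded $f$ in terms of $H$ alone. For stationary chains the two-state chain
is exactly extremal in the convex order (Theorem~\ref{thm:convex}).
Theorem~\ref{thm:Hoeffding} then shows that~\eqref{eqn:subgaussian} holds with
\begin{equation}\label{eqn:nu}
\nu = \frac{b-a}{2} \min\left\{ \sqrt{n(2H-1)},\ \sqrt{nL} + 3H \right\},
\qquad L = \max\{H-1, 1\}.
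\end{equation}
This is never larger than the value in~\cite{Moulos}, and its leading term is optimal
for every $H \ge 2$.

Most earlier finite-sample bounds are spectral, beginning with~\cite{Gillman,Lezaud}.
Le\'on and Perron~\cite{LP} showed that a two-state chain has the worst exponential
rate among stationary reversible chains with a given mean and a given nonnegative
second eigenvalue. The idea of a two-state comparison comes from their work. Their
inequality was extended in~\cite{Miasojedow,FJS}, and a short proof appears
in~\cite{Kachaiev}. Bounds in terms of the mixing time or the pseudo-spectral
gap~\cite{CLLM,Paulin} allow irreversible chains but not periodic ones. Large
deviation methods~\cite{WH,MA} give the exact exponential rate of an individual chain,
with a prefactor that depends on the chain.

The closest recent results are those of Huang and Li~\cite{HL} and Zhu~\cite{Zhu}.
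They prove Bernstein inequalities in terms of the second smallest singular value of
$I-P$ on $L^2(\pi)$, a gap studied by Chatterjee~\cite{Chatterjee}. This gap is at
least $2/H$.\footnote{The occupation identity~\cite[Proposition 2.3]{AF}, applied to a
commute between two states, gives $\max u - \min u \le H \|(I-P)u\|_{L^1(\pi)}$.} So
for stationary chains an exponent of order $t^2/(nH)$ is already implicit in their
work, with non-optimal constants, and other initial laws are handled at the cost of a
norm of $dq/d\pi$. Our bounds have the optimal exponent, carry no such cost, and
capture the order of the tail probability itself. They are optimal among bounds based
on hitting times. For a particular chain a spectral bound may of course be smaller.

The form of our main inequality is modeled on that of Bentkus~\cite{Bentkus}, who
bounded the tails of martingales with bounded differences by $e$ times a binomial
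tail. From him and from Pinelis~\cite{Pinelis} we take the test functions $(x-j)_+$
and Lemma~\ref{lem:hinge}. Poisson's equation was used to prove a Hoeffding inequality
by Glynn and Ormoneit~\cite{GO}. The increments of the resulting martingale can be of
order $H$, so a general martingale inequality leads back to $H^2$. We instead build a
supermartingale from the run lengths of the two-state chain.

Section~\ref{sec:bandits} applies the new inequality to the Markovian bandit model
of~\cite{Moulos}. The regret bound for the UCB rule of~\cite{ACF} becomes linear in
the hitting time, which is the correct order.

\section{Optimal Hoeffding Inequalities for Irreducible Finite State Markov Chains}

Let $T_y = \inf\{m \ge 0 : X_{m+1} = y\}$ and
\[
H = \HitT(P) = \max_{x,y \in S} \E_x [T_y] \ge 1 .
\]
We write $\osc u = \max u - \min u$. Bernoulli, binomial and geometric variables that
appear in the same formula are independent.

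For $\mu \in (0,1)$ and $R \ge \max\{\mu, 1-\mu\}$, the \emph{$(\mu,R)$-chain} is the
Markov chain $\{Y_k\}$ on $\{0,1\}$ that moves from $0$ to $1$ with probability $p$,
and from $1$ to $0$ with probability $r$, where
\[
p = \frac{\mu}{R}, \qquad r = \frac{1-\mu}{R}.
\]
Its stationary mean is $\mu$, and its maximum hitting time is $R/\min\{\mu,1-\mu\}$.
We put $B_n = Y_1 + \dots + Y_n$, and write $\Pr_1$ when $Y_1 = 1$.

Let $f : S \to [0,1]$ have stationary mean $\mu \in (0,1)$. By irreducibility,
Poisson's equation $g - Pg = f - \mu$ has a solution, unique up to an additive
constant. The parameter that selects the comparison chain is
\[
R(P,f) = 1 + \max_{x : f(x) > 0} Pg(x) - \min_{y : f(y) < 1} Pg(y).
\]
We need three lemmas. The hitting time estimate in the first is familiar from average
reward control~\cite{BT,JOA}.

\begin{lemma}\label{lem:Poisson}
\begin{enumerate}[label=(\roman*)]
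\item We have $\osc g \le \min\{\mu,1-\mu\} H$ and $R(P,f) \le 1 + \osc g$. If $f$ is
$\{0,1\}$-valued, then $R(P,f) \le \osc g$.
\item If $R \ge R(P,f)$, then $R \ge \max\{\mu,1-\mu\}$, and there is
$h : S \to [0,1]$ such that
\[
h \le 1-r \text{ on } \{f > 0\}, \qquad h \ge p \text{ on } \{f < 1\}, \qquad
P\big(h + rf - p(1-f)\big) = h.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Stopping the martingale $S_m - m\mu + g(X_{m+1})$ at $T_y$ gives
\[
g(x) - g(y) = \E_x [S_{T_y} - \mu T_y] \in [-\mu H, (1-\mu) H].
\]
Exchanging $x$ and $y$ yields the bound on $\osc g$. The second claim follows from
$\osc Pg \le \osc g$. For the third, note that $1 + Pg(x) - Pg(y) = g(x) - g(y)$ when
$f(x) = 1$ and $f(y) = 0$.

(ii) Normalize $g$ so that $\min_{\{f<1\}} Pg = \mu$. Then $Pg \le R - 1 + \mu$ on
$\{f > 0\}$. At a maximizer $x$ of $g$ we have $f(x) - \mu = g(x) - Pg(x) \ge 0$.
Hence $f(x) > 0$, and $g(x) \le Pg(x) + 1 - \mu \le R$. Likewise, a minimizer $y$ has
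$f(y) \le \mu < 1$, so $g(y) \ge Pg(y) - \mu \ge 0$. Therefore $0 \le Pg \le R$ on
$S$, which forces $R \ge \mu$ and $R \ge 1-\mu$. The function $h = Pg/R$ has the
required properties, because $h + rf - p(1-f) = g/R$.
\end{proof}

Call an integrable, integer-valued random variable $U$ \emph{tail log-concave} if
$t_j = \Pr(U \ge j)$ satisfies $t_j^2 \ge t_{j-1} t_{j+1}$ for all $j \in \mathbb Z$.
The next lemma is a lattice version of a result in~\cite{Pinelis,Bentkus}.

\begin{lemma}\label{lem:hinge}
If $U$ is tail log-concave and $k \in \mathbb Z$, then there is an integer $d \ge 1$
with $\E (U - k + d)_+ \le e\, d \, \Pr(U \ge k)$.
\end{lemma}

\begin{proof}
The left side equals $\sum_{j > k-d} t_j$. If $t_{k+1} = 0$, take $d = 1$. Otherwise
write $t_{k+1}/t_k = 1-\epsilon$, so that $t_j \le t_k (1-\epsilon)^{j-k}$ for all
$j$. If $\epsilon = 0$, then $t_k = 1$ and any large $d$ works. If $\epsilon > 0$, the
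sum is at most $t_k / (\epsilon (1-\epsilon)^{d-1})$. Take
$d = \lfloor 1/\epsilon \rfloor$. The function $x (1-x)^{d-1}$ increases on $[0,1/d]$,
and $1/(d+1) < \epsilon \le 1/d$. Hence
$d \epsilon (1-\epsilon)^{d-1} \ge (d/(d+1))^d \ge 1/e$.
\end{proof}

Let $G$ be geometric on $\{1,2,\dots\}$ with mean $1/r$. Let $\Gamma_i$ be a sum of
$i$ independent copies of $G$, with $\Gamma_0 = 0$, and let $N_l \sim \Bin(l,p)$ be
independent of them.

\begin{lemma}\label{lem:two-state}
For $1 \le k \le n$,
\[
\Pr_1 (B_n \ge k) = \Pr (\Gamma_{1+N_{n-k}} \ge k)
= \Pr \big( \Bin(n-k,p) \ge \Bin(k-1,r) \big).
\]
Moreover, $\Gamma_{1+N_l}$ is tail log-concave for each $l \ge 0$, and so is $B_n$
under $\Pr_1$.
\end{lemma}

\begin{proof}
The event $B_n \ge k$ says that at least $k$ ones precede the $(n-k+1)$-th zero. The
chain begins with a run of ones, and each of the first $n-k$ zeros is followed by such
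a run with probability $p$. The run lengths are independent copies of $G$, which gives
the first equality. Put $\tau(i,l) = \Pr(\Bin(l,p) \ge \Bin(i,r))$. Viewing $\Gamma_i$
as the time of the $i$-th success in Bernoulli trials, we get
$\Pr(\Gamma_{1+N_l} \ge j) = \tau(j-1,l)$ for $j \ge 1$. This gives the second
equality.

Convolution and tail summation preserve log-concavity of
sequences~\cite[Lemma 4.1]{Bentkus}. So the nonincreasing sequence
$\phi(j) = \Pr(\Bin(l,p) - \Bin(i,r) \ge j)$ is log-concave, and all $2 \times 2$
minors of $\Phi = (\phi(j+j'))_{j,j' \in \{-1,0,1\}}$ are nonpositive. All
$2 \times 2$ minors of
\[
C = \begin{pmatrix} z & 1-z & 0 \\ 0 & 1-r & r \end{pmatrix}, \qquad z \in [0,1],
\]
are nonnegative. By the Cauchy--Binet formula, $\det (C \Phi C^{\top}) \le 0$. For
$z = 0$ and $z = p$ this reads
\[
\tau(i,l)\,\tau(i+2,l) \le \tau(i+1,l)^2, \qquad
\tau(i,l+2)\,\tau(i+2,l) \le \tau(i+1,l+1)^2 .
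\]
These are the required inequalities for $\Gamma_{1+N_l}$ when $j \ge 2$, and for $B_n$
when $2 \le j \le n-1$. In the remaining cases $t_{j-1} = t_j = 1$ or $t_{j+1} = 0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ be irreducible on a finite set $S$, and let $f : S \to [0,1]$ have stationary
mean $\mu \in (0,1)$. Let $R \ge R(P,f)$. In particular, one may take
\[
R = \begin{cases}
\min\{\mu,1-\mu\} \HitT(P) & \text{if $f$ is $\{0,1\}$-valued},\\
1 + \min\{\mu,1-\mu\} \HitT(P) & \text{in general}.
\end{cases}
\]
Then, for every initial distribution $q$ and all integers $1 \le k \le n$,
\begin{equation}\label{eqn:main}
\Pr_q (S_n \ge k) \le
\Pr_q \left( \max_{1 \le m \le n} (S_m - m\mu) \ge k - n\mu \right)
\le e \, \Pr_1 (B_n \ge k),
\end{equation}
where $B_n$ belongs to the $(\mu,R)$-chain.
\end{theorem}

\begin{proof}
Take $h$ from Lemma~\ref{lem:Poisson}. For $m \ge 1$ put $F_m = f(X_m)$,
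$h_m = h(X_m)$ and $\calF_m = \sigma(X_1,\dots,X_m)$. Let $h_0 = 1$, and let $\calF_0$
be trivial. We use only that $F_m, h_m \in [0,1]$ are adapted and that, for $m \ge 1$,
\begin{equation}\label{eqn:conditions}
\begin{gathered}
h_m \le 1-r \ \text{ if } F_m > 0, \qquad h_m \ge p \ \text{ if } F_m < 1, \\
\E [ h_m + r F_m - p (1-F_m) \mid \calF_{m-1} ] \le h_{m-1}.
\end{gathered}
\end{equation}
For $m = 1$ the last condition follows from the first two, since the integrand equals
$F_m (h_m + r) + (1-F_m)(h_m - p) \in [0,1]$.

\medskip\noindent\emph{Step 1: a value function.}
Let $U = \Gamma_{1+N_{n-k}}$. Take $d$ from Lemma~\ref{lem:hinge}, and let
$\psi(x) = (x-k+d)_+$. For $s \in \mathbb Z$, integers $l \ge 0$ and
$\gamma \in \mathbb R$, define
\begin{align*}
V(s,l,\gamma) &= (1-\gamma) \E \psi(s + \Gamma_{N_l}) + \gamma \E \psi(s + \Gamma_{1+N_l}), \\
V(s,-1,\gamma) &= V(s,0,\gamma-p).
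\end{align*}
In terms of the two-state chain, $s$ counts the ones seen so far, $l$ is the number of
zeros still allowed, and $\gamma$ is the probability that the next state is $1$. The
function $V$ is affine and nondecreasing in $\gamma$. We claim that for $l \ge 0$,
\begin{align}
V(s+1,l,\gamma-r) &\le V(s,l,\gamma), && r \le \gamma \le 1, \label{eqn:one}\\
V(s,l-1,\gamma+p) &\le V(s,l,\gamma), && 0 \le \gamma \le 1-p, \label{eqn:zero}\\
2 V(s,l,\gamma) &\le V(s-1,l-1,\gamma) + V(s+1,l+1,\gamma), && p \le \gamma \le 1.
\label{eqn:diag}
\end{align}
It suffices to check each inequality at the two endpoints. If $\zeta, \zeta' \ge 0$
are i.i.d.\ and independent of $W$, then convexity gives
$\psi(W+\zeta) + \psi(W+\zeta') \le \psi(W) + \psi(W+\zeta+\zeta')$, and so
\begin{equation}\label{eqn:supermod}
2 \E \psi(W+\zeta) \le \E \psi(W) + \E \psi(W+\zeta+\zeta').
\end{equation}

At $\gamma = 1$, \eqref{eqn:one} is an equality, because $1 + \Ber(1-r) G$ has the law
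of $G$. At $\gamma = r$ it is Jensen's inequality, because $\Ber(r) G$ has mean $1$.

For $l = 0$, \eqref{eqn:zero} holds by definition. Let $l \ge 1$, and put
$\varphi(i) = \E \psi(s+\Gamma_i)$, which is a convex sequence
by~\eqref{eqn:supermod}. At $\gamma = 0$ both sides equal $\E \varphi(N_l)$. At
$\gamma = 1-p$ the claim is
\[
\E \varphi(N_{l-1} + 1) \le \E \varphi\big(N_{l-1} + \Ber(p) + \Ber(1-p)\big),
\]
which is again Jensen's inequality.

For $l \ge 1$, \eqref{eqn:diag} is~\eqref{eqn:supermod} with
$W = s - 1 + \Gamma_{N_{l-1} + \Ber(\gamma)}$ and $\zeta = 1 + \Ber(p) G$. For $l = 0$
and $\gamma = p$, use $W = s-1$ and the same $\zeta$. For $l = 0$ and $\gamma = 1$,
the right side of~\eqref{eqn:diag} equals
\[
(1-p) \E \big[ \psi(s-1+\Gamma_1) + \psi(s+1+\Gamma_1) \big]
+ p \E \big[ \psi(s-1) + \psi(s+1+\Gamma_2) \big].
\]
Both expectations are at least $2 \E \psi(s+\Gamma_1) = 2V(s,0,1)$. For the first this
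is convexity, and for the second it is~\eqref{eqn:supermod} with $W = s-1$ and
$\zeta = 1+G$.

\medskip\noindent\emph{Step 2: a supermartingale.}
For $0 \le m \le n$ let $c_m = k-n+m$. Put $v_m(s,\gamma) = V(s, s-c_m, \gamma)$ for
integers $s \ge c_m - 1$, and extend $v_m$ to real $s \ge c_m - 1$ by linear
interpolation. By~\eqref{eqn:diag}, $v_m(\cdot,\gamma)$ is convex when
$\gamma \in [p,1]$. By~\eqref{eqn:one}, \eqref{eqn:zero} and interpolation, for all
real $s \ge c_{m-1}$,
\begin{equation}\label{eqn:steps}
\begin{aligned}
v_m(s+1,\gamma) &\le v_{m-1}(s,\gamma+r), &\quad& 0 \le \gamma \le 1-r, \\
v_m(s,\gamma) &\le v_{m-1}(s,\gamma-p), && p \le \gamma \le 1 .
\end{aligned}
\end{equation}
The events $A_m = \{S_m \ge c_m\}$ decrease in $m$, and $A_0$ is certain. Let
$M_m = v_m(S_m,h_m)$ on $A_m$, and $M_m = 0$ otherwise. Then $M_m \ge 0$ and
$M_0 = \E \psi(U)$. On $A_{m-1}$ we have
\begin{align*}
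M_m &\le v_m(S_m,h_m) \\
&\le F_m \, v_m(S_{m-1}+1,h_m) + (1-F_m) \, v_m(S_{m-1},h_m) \\
&\le v_{m-1} \big( S_{m-1},\ h_m + r F_m - p(1-F_m) \big).
\end{align*}
The first line needs justification only on $A_{m-1} \setminus A_m$. There $F_m < 1$,
so $h_m \ge p$ and $v_m(S_m,h_m) \ge 0$. The second line is trivial when
$F_m \in \{0,1\}$, and otherwise follows from convexity, since $h_m \ge p$. For the
third, \eqref{eqn:conditions} lets us apply~\eqref{eqn:steps} to each term of nonzero
weight, and $v_{m-1}$ is affine in $\gamma$. Now take conditional expectations. Since
$v_{m-1}$ is affine and nondecreasing in $\gamma$, \eqref{eqn:conditions} gives
$\E [M_m \mid \calF_{m-1}] \le M_{m-1}$.

\medskip\noindent\emph{Step 3: conclusion.}
For $l \ge 0$ and $\gamma \ge 0$, Jensen's inequality gives
$V(s,l,\gamma) \ge \psi(s + lp/r)$. Since $\psi$ is convex, it follows that for all
real $s \ge c_m$,
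\[
v_m(s,\gamma) \ge \psi\left( s + (s-c_m) \frac{p}{r} \right)
= \psi\left( \frac{s - \mu c_m}{1-\mu} \right).
\]
Suppose that $S_m - m\mu \ge k - n\mu$. Then $S_m \ge c_m$ and
$S_m - \mu c_m \ge (1-\mu) k$, so $M_m \ge \psi(k) = d$. By the maximal inequality for
nonnegative supermartingales, the middle term of~\eqref{eqn:main} is at most
$\E \psi(U)/d \le e \Pr(U \ge k)$. Lemma~\ref{lem:two-state} finishes the proof.
\end{proof}

\begin{example}\label{ex:two-state}
Let $\{X_k\}$ be the $(\mu,R)$-chain itself, with $f(x) = x$. Then $g(x) = Rx$ and
$R(P,f) = R = \min\{\mu,1-\mu\} H$. Starting from $1$ we get
$\Pr(S_n \ge k) = \Pr_1(B_n \ge k)$. So for every $\mu$, $R$, $n$ and $k$, the
bound~\eqref{eqn:main} is within a factor $e$ of the best possible one.
\end{example}

\begin{example}\label{ex:rotation}
The constant $e$ cannot be reduced. Let the chain rotate deterministically around a
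cycle of length $m$, so that $H = m-1$. Let $f$ be the indicator of an arc of
$k \le m/2$ states, and take $R = \mu H = k(m-1)/m$. If the chain starts at the
beginning of the arc, then $\Pr(S_k \ge k) = 1$. On the other hand,
\[
\Pr_1 (B_k \ge k) = \left( 1 - \frac{m-k}{k(m-1)} \right)^{k-1},
\]
which tends to $1/e$ when first $m \to \infty$ and then $k \to \infty$.
\end{example}

For general $f$, the explicit choice of $R$ in Theorem~\ref{thm:main} gives a
comparison chain whose hitting time exceeds $H$. This can be avoided if, as
in~\eqref{eqn:subgaussian}, we look for a bound that does not depend on $\mu$.

\begin{corollary}\label{cor:general}
For every $f : S \to [0,1]$, $q$, $n$ and $t > 0$, there is a chain on $\{0,1\}$ with
maximum hitting time $\HitT(P)$ and some stationary mean $\mu'$, for which
\[
\Pr_q (S_n - n\mu \ge t) \le e^2 \, \Pr_1 (B_n - n\mu' > t-1).
\]
\end{corollary}

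\begin{proof}
We may assume that $A = \{S_n - n\mu \ge t\}$ has positive probability. Since
$f = \int_0^1 1\{f > u\}\, du$, some $f' = 1\{f > u\}$, with partial sums $S_n'$ and
stationary mean $\mu'$, satisfies $\E_q [S_n' - n\mu' \mid A] \ge t$. As $t > 0$, we
have $0 < \mu' < 1$. Take $R = \min\{\mu',1-\mu'\} H$ and
$k = \lfloor t + n\mu' \rfloor$, and apply Lemma~\ref{lem:hinge} to $B_n$. Then
\[
d \, \Pr_q(A) \le \E_q (S_n' - k + d)_+ \le e \E_1 (B_n - k + d)_+
\le e^2 d \, \Pr_1 (B_n \ge k).
\]
The middle inequality is Theorem~\ref{thm:main} summed over all thresholds $j > k-d$.
Thresholds outside $\{1,\dots,n\}$ are trivial.
\end{proof}

For a stationary chain and convex test functions, the comparison needs no constant.

\begin{theorem}\label{thm:convex}
Let $P$, $f$, $\mu$ and $R$ be as in Theorem~\ref{thm:main}, and let the
$(\mu,R)$-chain be stationary. Then, for every $n$ and every convex
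$\psi : \mathbb R \to \mathbb R$,
\[
\E_\pi \psi(S_n) \le \E \psi(B_n).
\]
\end{theorem}

\begin{proof}
Given the chain, let $I_k \sim \Ber(f(X_k))$ be independent, and put
$J_n = I_1 + \dots + I_n$. By Jensen's inequality, $\E_\pi \psi(S_n) \le \E \psi(J_n)$.
With $h$ from Lemma~\ref{lem:Poisson}, let
\[
Z_k = h(X_k) + r I_k - p(1-I_k).
\]
Then $0 \le Z_k \le 1$ almost surely, and the conditional expectation of $Z_{k+1}$
given $(X_j,I_j)_{j \le k}$ is $h(X_k)$.

Fix $n \ge 1$. Write $\nabla\psi(x) = \psi(x+1) - \psi(x)$ and
$W = I_2 + \dots + I_n$. Using the conditional expectation just noted, and then
stationarity, we get
\begin{align}
\E \big[ (r I_n - p(1-I_n)) \nabla\psi(J_n) \big]
&= \E \big[ (Z_n - Z_{n+1}) \nabla\psi(J_n) \big] \notag\\
&= \E \big[ Z_{n+1} \big( \nabla\psi(W+I_{n+1}) - \nabla\psi(W+I_1) \big) \big] \notag\\
&\le \E \big[ (1-I_1) I_{n+1} \nabla^2\psi(W) \big]. \label{eqn:shift}
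\end{align}
The last step uses $0 \le Z_{n+1} \le 1$ and $\nabla^2\psi \ge 0$. For the
$(\mu,R)$-chain we have $h(0) = p$, $h(1) = 1-r$ and $Z_k = I_k = Y_k$, so
that~\eqref{eqn:shift} is an equality.

Checking the possible values of the indicators shows that
\begin{align*}
(r I_n - p(1-I_n)) \nabla\psi(J_n)
&= r \psi(J_n+1) + p \psi(J_n) - (p+r) \psi(J_{n-1}+1), \\
(1-I_1) I_{n+1} \nabla^2\psi(W)
&= \psi(J_n) + \psi(W+I_{n+1}+1) - \psi(J_{n+1}) - \psi(W+1).
\end{align*}
Put $a_n(s) = \E \psi(s+J_n)$. Applied to $\psi(s+\cdot)$, inequality~\eqref{eqn:shift}
becomes
\[
a_{n+1}(s) \le (1-p) a_n(s) + (1-r) a_n(s+1) - (1-p-r) a_{n-1}(s+1),
\]
and $\E \psi(s+B_n)$ satisfies the same recursion with equality. Let
$\delta_n(s) = \E \psi(s+B_n) - a_n(s)$ and
$\epsilon_n(s) = \delta_n(s) - (1-p) \delta_{n-1}(s)$. Subtracting the two recursions
gives
\[
\epsilon_{n+1}(s) \ge (1-r) \epsilon_n(s+1) + pr \, \delta_{n-1}(s+1), \qquad
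\delta_{n+1}(s) = \epsilon_{n+1}(s) + (1-p) \delta_n(s).
\]
Since $\delta_0 = \delta_1 = \epsilon_1 = 0$, induction shows that $\epsilon_n \ge 0$
and $\delta_n \ge 0$ for all $n \ge 1$.
\end{proof}

We now return to bounds of Gaussian form. Part (ii) of the next proof uses the
classical Perron eigenvector tilt, as in~\cite{WH,MA}. Part (iii) applies the hitting
time shift of~\cite{Moulos} to exponential moments instead of expectations.

\begin{theorem}\label{thm:Hoeffding}
Let $P$ be irreducible on a finite set $S$, let $f : S \to [a,b]$, and put
$H = \HitT(P)$ and $L = \max\{H-1,1\}$.
\begin{enumerate}[label=(\roman*)]
\item For all real $\theta$,
$\E_\pi e^{\theta (S_n - n\mu)} \le \exp\{\theta^2 n (b-a)^2 L/8\}$. In particular,
for $q = \pi$, \eqref{eqn:subgaussian} holds with $\nu^2 = \frac14 n (b-a)^2 L$.
\item For every $q$ and $t > 0$,
\[
\Pr_q \left( \max_{1 \le m \le n} (S_m - m\mu) \ge t + (b-a) H \right)
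\le \exp\left\{ -\frac{2t^2}{n (b-a)^2 L} \right\}.
\]
\item For every $q$ and $t > 0$, \eqref{eqn:subgaussian} holds with $\nu$ given
by~\eqref{eqn:nu}.
\end{enumerate}
For each $H \ge 2$, none of these statements holds for all chains with a smaller $L$.
\end{theorem}

\begin{proof}
We may assume that $[a,b] = [0,1]$ and that $f$ is not constant.

(i) Since $f = \int_0^1 1\{f > u\}\, du$, Jensen's inequality reduces the claim to
nonconstant indicators. For these, Theorem~\ref{thm:convex} applies with
$R = \max\{H/2,1\}$. By~\cite[Theorem 1]{FJS}, if the transition operator of a
stationary chain has norm $\lambda < 1$ on the mean-zero functions in $L^2(\pi)$, then
a centered sum of $n$ observations in $[0,1]$ has moment generating function at most
$\exp\{\frac{1+\lambda}{1-\lambda} n\theta^2/8\}$. For the $(\mu,R)$-chain,
$\lambda = 1 - 1/R$, so that $\frac{1+\lambda}{1-\lambda} = 2R-1 = L$.

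(ii) Fix $\theta > 0$. The Perron--Frobenius theorem gives $w > 0$ and
$\Lambda \in [0,\theta]$ with $e^{\theta f} Pw = e^{\Lambda} w$. Then
$W_m = e^{\theta S_m - m\Lambda} w(X_{m+1})$ is a positive martingale. Since
$\E_\pi W_m$ is constant, part (i) with $m \to \infty$ gives
$\Lambda \le \theta\mu + \theta^2 L/8$. Optional stopping and Jensen's inequality give
\[
w(x) \ge \E_x W_{T_y} \ge w(y) \E_x e^{-\theta T_y} \ge w(y) e^{-\theta H}.
\]
On the event in (ii), therefore, $W_m/W_0 \ge \exp\{\theta t - n\theta^2 L/8\}$ for
some $m \le n$. Apply the maximal inequality with $\theta = 4t/(nL)$.

(iii) We first treat $\sigma = \sqrt{nL} + 3H$. By Lemma~\ref{lem:Poisson},
$|\E_q S_n - n\mu| \le \osc g \le H/2$. Part (ii) for $f$ and $1-f$ then gives
\[
\Pr_q (|S_n - \E_q S_n| \ge t) \le 2 \exp\left\{ -\frac{2 (t - 3H/2)_+^2}{nL} \right\}.
\]
If $t > \sigma/2$, then $t - 3H/2 \ge t \sqrt{nL}/\sigma$, and the right side is at
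most $2e^{-2t^2/\sigma^2}$. If $t \le \sigma/2$, then $2e^{-2t^2/\sigma^2} > 1$.

For the other term in~\eqref{eqn:nu}, by Chernoff's bound for $f$ and $1-f$, it
suffices to prove that
\begin{equation}\label{eqn:mgf}
\log \E_q e^{\theta S_n} \le \theta \E_q S_n + n \theta^2 (2H-1)/8
\qquad \text{for } \theta > 0.
\end{equation}
Suppose first that $H \ge 2$. Let $u_j(x) = \E_x e^{\theta S_j}$, so that $u_0 = 1$
and $u_{j+1} = e^{\theta f} P u_j$. On every path,
$S_j \ge (S_{T_y+j} - S_{T_y}) - T_y$. The strong Markov property and Jensen's
inequality give
\[
u_j(x) \ge u_j(y) \, e^{-\theta \E_x T_y},
\]
so $\osc \log u_j \le \theta H$. Let $y$ maximize $u_j$. For $x \ne y$ we have
$\sum_z P(x,z) \E_z T_y = \E_x T_y - 1$, so Jensen's inequality gives
$Pu_j(x) \ge u_j(y) e^{-\theta(H-1)}$. Also
$Pu_j(y) = e^{-\theta f(y)} u_{j+1}(y) \ge e^{-\theta} u_j(y)$. Hence
$\osc \log Pu_j \le \theta (H-1)$. It follows that for $0 \le s \le \theta$ the function
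\[
\chi_s = sf + \log Pu_j = (1 - s/\theta) \log Pu_j + (s/\theta) \log u_{j+1}
\]
has oscillation at most $\theta(H-1) + s$.

For any distribution $\rho$ on $S$ and any function $\chi$, we have
$\rho(f e^{\chi})/\rho(e^{\chi}) \le \rho(f) + \frac14 \osc \chi$. Indeed, the
derivative of $\rho(f e^{z\chi})/\rho(e^{z\chi})$ in $z$ is a covariance of $f$ and
$\chi$, which is at most $\frac14 \osc \chi$. Consequently,
\[
\log \frac{\rho(u_{j+1})}{\rho(Pu_j)}
= \int_0^\theta \frac{\rho(f e^{\chi_s})}{\rho(e^{\chi_s})} \, ds
\le \theta \rho(f) + \frac{\theta^2 (2H-1)}{8}.
\]
Take $\rho = qP^{n-j-1}$ and sum over $0 \le j < n$. The left side telescopes to
$\log q(u_n)$, which proves~\eqref{eqn:mgf}.

If $H < 2$, then every mean return time satisfies $1/\pi(y) \le 1+H < 3$, so
$|S| = 2$. Both switching probabilities exceed $1/2$, so the second eigenvalue
$\lambda$ lies in $[-1,0)$. Each increment of the Doob martingale of $S_n$ then has
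conditional range at most $\sup_j |1 + \lambda + \dots + \lambda^j| = 1$, and
Hoeffding's lemma gives~\eqref{eqn:mgf}.

Finally, the $(1/2,H/2)$-chain has maximum hitting time $H$, and $B_n$ has limiting
variance $(H-1)/4$. Put $t = x\sqrt n$, and let $n \to \infty$ and then
$x \to \infty$. The central limit theorem shows that each statement requires
$L \ge H-1$.
\end{proof}

\begin{example}
For simple random walk on a cycle of length $m \ge 3$, we have
$H = \lfloor m^2/4 \rfloor$. The value of $\nu^2/(b-a)^2$ drops from order $nm^4$
in~\cite{Moulos} to order $nm^2$. For the rotation in Example~\ref{ex:rotation}, it
drops from order $nm^2$ to order $nm$. The rotation has no absolute or pseudo-spectral
gap, and the gap of $(P+P^*)/2$ is only of order $m^{-2}$.
\end{example}

\begin{remark}
We do not know whether $2H-1$ in~\eqref{eqn:nu} can be replaced by $H$ for all $n$ and
$q$ at once.
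\end{remark}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:convex} use the finiteness of $S$ only through
Lemma~\ref{lem:Poisson}. On a general state space they hold with $R = 1 + \osc Pg$
whenever Poisson's equation has a bounded solution $g$. One takes
$h = (Pg - \inf Pg + \mu)/R$.
\end{remark}

Because~\eqref{eqn:conditions} asks only for an inequality, the tail comparison extends
to functions of transitions, even when the transitions are controlled. Let
$\{P_\alpha\}$ be a finite family of transition matrices on $S$. At time $m$ a policy
chooses an action $\alpha_m$, possibly at random and using the whole past. Then
$X_{m+1} \sim P_{\alpha_m}(X_m,\cdot)$, and the reward is
$F_m = f(X_m,\alpha_m,X_{m+1}) \in [0,1]$. Assume that the diameter
\[
D = \max_{x,y \in S} \ \min_{\text{policies}} \E_x [T_y]
\]
is finite. Then the optimal long-run average reward $\mu$ does not depend on the
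initial state, and there is a function $g$ such that
\begin{equation}\label{eqn:Bellman}
\mu + g(x) = \max_\alpha \sum_{y \in S} P_\alpha(x,y) \big( f(x,\alpha,y) + g(y) \big)
\qquad \text{for all } x \in S;
\end{equation}
see~\cite[Chapters 8 and 9]{Puterman}.

\begin{theorem}\label{thm:control}
Suppose that $0 < \mu < 1$. For every policy and every initial distribution,
$S_n = F_1 + \dots + F_n$ satisfies~\eqref{eqn:main} with $R = 1 + \mu D$. If there is
a single action, with matrix $P$, one may take $R = 1 + \min\{\mu,1-\mu\} \HitT(P)$.
\end{theorem}

\begin{proof}
By~\eqref{eqn:Bellman}, $S_m - m\mu + g(X_{m+1})$ is a supermartingale with bounded
increments under every policy. Stop it at $T_y$ under a policy with $\E_x T_y \le D$.
This gives $g(x) \ge g(y) - \mu D$, so $\osc g \le R-1$. With a single action,
\eqref{eqn:Bellman} is Poisson's equation for the expected one-step reward, and
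Lemma~\ref{lem:Poisson} gives $\osc g \le R-1$ for the second value of $R$.

Normalize $\min g = 0$. For $m \ge 1$, let $\calF_m$ be generated by the states and
actions up to $X_{m+1}$, and let $h_m = (\mu + g(X_{m+1}))/R \in [p,1-r]$. Then
$h_m + rF_m - p(1-F_m) = (F_m + g(X_{m+1}))/R$, so~\eqref{eqn:Bellman}
implies~\eqref{eqn:conditions}. The proof of Theorem~\ref{thm:main} now applies.
\end{proof}

For a single action this bound involves the hitting time of $P$ itself. The bound for
transitions in~\cite{Moulos} involves the hitting time of the chain of consecutive
pairs, which is large whenever some transition is rare.

\section{Markovian Multi-Armed Bandits}\label{sec:bandits}

\subsection{Setup}

We use the model of~\cite{Moulos}. Each arm $a \in \{1,\dots,K\}$, $K \ge 2$, is a
stationary chain on $S$ with an irreducible matrix $P_a$, and it moves only when
pulled. A pull pays the value of $f : S \to [0,1]$ at the current state of the arm.
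Let $\mu_a$ be the stationary reward of arm $a$, and let
$\Delta_a = \max_b \mu_b - \mu_a$. If $N_a(t)$ counts the pulls of arm $a$ up to time
$t$, the regret at horizon $T$ is
\[
\mathrm{Reg}(T) = \sum_a \Delta_a \E [N_a(T)].
\]
In this section $L = \max\{\max_a \HitT(P_a) - 1, 1\}$.

\subsection{Regret Minimization}

The $\beta$-UCB rule first pulls each arm once. At each later time $t+1$ it pulls an
arm that maximizes $\hat\mu_a(t) + \sqrt{2\beta \log t / N_a(t)}$, where
$\hat\mu_a(t)$ is the empirical mean reward. The analysis in~\cite{Moulos} requires
$\beta > \frac12 \max_a \HitT(P_a)^2$. With Theorem~\ref{thm:Hoeffding}, the same
argument, which goes back to~\cite{ACF}, needs only $\beta > L/2$.

\begin{theorem}
If $\kappa = 4\beta/L > 2$ and $T \ge K$, then the $\beta$-UCB rule satisfies
\[
\mathrm{Reg}(T) \le 8\beta \log T \sum_{a : \Delta_a > 0} \frac{1}{\Delta_a}
+ \frac{\kappa}{\kappa-2} \sum_a \Delta_a .
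\]
\end{theorem}

\begin{proof}
Fix $a$ with $\Delta_a > 0$, and put $\ell = 8\beta \log T/\Delta_a^2$. Suppose that
$a$ is pulled at time $t+1$, where $K \le t < T$ and $N_a(t) \ge \ell$. Its
exploration term is then at most $\Delta_a/2$. So either $\hat\mu_a(t)$ exceeds
$\mu_a$ by at least this term, or the empirical mean of a fixed optimal arm is below
its stationary mean by at least its own exploration term. By
Theorem~\ref{thm:Hoeffding}(i) and a union bound over the number of pulls, each of
these events has probability at most $t \cdot t^{-\kappa}$. Therefore
\[
\E [N_a(T)] \le 1 + \ell + 2 \sum_{t \ge 2} t^{1-\kappa}
\le \ell + \frac{\kappa}{\kappa-2}.
\]
Multiply by $\Delta_a$ and sum over $a$.
\end{proof}

The linear dependence on the hitting time is necessary. Take as arms the
$(1/2,R)$-chain and the $(1/2-\Delta,R)$-chain, with $f(x) = x$, $R \ge 1$ and
$0 < \Delta \le 1/4$. Their maximum hitting times lie in $[2R,4R]$. Bounding the
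divergence between corresponding rows by the $\chi^2$ divergence shows that the
Kullback--Leibler rate $\overline D$ of the second chain relative to the first is at
most $4\Delta^2/(2R-1)$. The lower bound of~\cite{AVW} says that every uniformly good
rule has $\liminf_T \mathrm{Reg}(T)/\log T \ge \Delta/\overline D$, which here is at
least $(2R-1)/(4\Delta)$.

\end{document}
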